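# Averaging Constraints Makes Multiple Control Barrier Functions Jointly Feasible for Second-Order Systems with Fully Actuated Velocities

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows how to make Control Barrier Functions (CBFs) that are designed one at a time jointly feasible under input constraints, with no assumption on how the constraints meet. We consider second-order systems whose $m$ velocities are fully actuated, with authority to spare after the drift is cancelled. The position constraints need bounded derivatives, but may be nonconvex, tangent, or degenerate. We apply one nonsmooth stopping-distance design to each constraint and to a fixed finite list of averages of the constraints. Any two active CBFs are then non-interfering, unless plain deceleration satisfies both. If the velocity constraint is a speed limit or is absent, dividing the design authority by $\sqrt m$ yields a viability domain, and this factor is sharp for this family of CBFs. A version of the Breeden–Panagou algorithm for adding CBFs therefore always terminates. For a double integrator in a polytope, the domain can be made to contain the viability kernel of any authority below the design authority.

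## I. Introduction

Control Barrier Functions (CBFs) enforce a state constraint through an inequality on the control input [1]. When the input is bounded, the CBF must also exclude the states from which a violation can no longer be prevented. For a single position constraint on a second-order system, this can be done by comparing the distance to the constraint with a stopping distance [3], [4].

Several such CBFs, each valid alone, may demand incompatible inputs. Breeden and Panagou [2] give two tools for this problem. If the CBFs are *non-interfering*, meaning that their input gradients are pairwise non-obtuse, then it suffices to design each one for a smaller control set. For a ball in $\mathbb R^m$, the radius is divided by $\sqrt m$. If the CBFs interfere, an algorithm adds further CBFs to remove the infeasible states. Three questions remain open in [2]: which CBFs to add, whether the algorithm stops, and how its output compares with the viability kernel.

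Other work either tests feasibility for given CBFs [5]–[7], or obtains it from additional structure. Box constraints are treated in [8], and without input bounds in [9]. The construction in [10] handles polyhedral sets using linear gains that are small enough for the given geometry, while [11] combines obstacle-free regions with a velocity constraint. In [12], the design acceleration is reduced by a factor that depends on the angles between the constraints. One can also build all the CBFs from a common braking maneuver [4]. Linear gains and straight-line braking are conservative even for one wall: their sets contain the viability kernel of no positive authority (Remark 1).

This paper answers the three questions for systems with fully actuated velocities (Assumption 1). First, we show that non-interference can be produced rather than assumed. It suffices to add CBFs for finitely many averages of the constraint functions (Theorem 1). The weights do not depend on the dynamics or the constraints. For a fixed value of one design parameter, their number is polynomial in the number of constraints.

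Second, we deduce joint feasibility and termination (Theorems 2 and 3). With at most a speed limit on the velocity, the cost in authority is at most the factor $\sqrt m$ that [2] pays in the non-interfering case. Other velocity constraints cost an explicit extra factor. No convexity, constraint qualification, or uniform relative degree is required.

Third, we bound the conservatism (Theorem 4). For polytopes, the loss relative to the kernel of the design authority can be made arbitrarily small. For curved constraints, the same holds at low speed wherever the nearby constraints share an inward direction.

Aggregating constraints is a classical device in optimization [13], and maximizing over a prediction time follows [3]. The new observation is that, together, they force the active constraints to point the same way.

## II. Preliminaries

### A. Notations

Let $\|\cdot\|$ be the Euclidean norm, $\mathcal B_\rho\subset\mathbb R^m$ the closed ball of radius $\rho$ about the origin, $z_+=\max\{z,0\}$, and $\hat v=v/\|v\|$. Let $\Delta=\{\lambda\in\mathbb R^N_{\ge0}\mid\sum_i\lambda_i=1\}$, with vertices $e_1,\dots,e_N$. Given quantities $z_1,\dots,z_N$, write $z_\lambda=\sum_i\lambda_iz_i$. The functions $\sigma_\lambda$ and $h_\lambda$ below are the only exceptions to this convention.

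### B. Model

As in [2], consider

$$\dot q=g_1(q)v,\qquad \dot v=f(q,v)+g_2(q)u,\tag{1}$$

with state $x=(q,v)\in\mathbb R^n\times\mathbb R^m$, input $u$ in a compact convex set $\mathcal U\subset\mathbb R^m$, and $f,g_1,g_2\in\mathcal C^2$. We allow $n>m$, so nonholonomic systems are included. The coordinates may also be confined to a closed submanifold to which $g_1$ is tangent, and the proofs then apply on that submanifold.

We write $w$ for the acceleration $\dot v$. For a function $F$ of the state, $\dot F(x,w)$ is its one-sided derivative in the direction $(g_1(q)v,w)$.

### C. Safety Definitions

Given position constraints $\kappa_1,\dots,\kappa_N\in\mathcal C^2$ and finitely many velocity constraints $\eta_j\in\mathcal C^1$, the safe set is

$$\mathcal S=\{x\mid\kappa_i(q)\le0,\ \eta_j(v)\le0\ \text{ for all }i,j\}.$$

Let $a_i(q)=(\nabla\kappa_i(q)g_1(q))^{\mathrm T}$, so that $\dot\kappa_i=a_i\cdot v$. The derivative $\dot a_i$ depends on $x$ but not on $w$.

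**Definition 1.** A set $\mathcal A\subseteq\mathcal S$ is a *viability domain* if, from each of its points, some trajectory of (1) with $u(t)\in\mathcal U$ remains in $\mathcal A$ for all $t\ge0$.

**Definition 2.** Two functions $h,h'$ are *non-interfering at $x$* if $\nabla_vh\cdot\nabla_vh'\ge0$ there.

This is [2, Def. 4], with the acceleration regarded as the input. Our CBFs are locally Lipschitz and directionally differentiable, so they are nonsmooth CBFs in the spirit of [14].

### D. Assumptions and Motivating Example

**Assumption 1.** There are an open set $\mathcal D\supseteq\mathcal S$ and constants $\rho>0$, $\ell_i\ge0$, and $b\ge0$ such that the following hold on $\mathcal D$.

1. $\mathcal B_\rho\subseteq f(x)+g_2(q)\mathcal U$.
2. The matrix $g_1$ is bounded, $\|a_i\|\le1$, and
$$\xi_i(x):=2\ell_i\|v\|^2-\dot a_i\cdot v-\tfrac12\|\dot a_i\|\|v\|\ge0.$$
3. Wherever $\eta_j\ge0$, we have $\nabla\eta_j\cdot v>0$, and the angle between $\nabla\eta_j$ and $v$ has tangent at most $b$.

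Item 1 is the actuation hypothesis. It makes $g_2$ invertible, and each $w\in\mathcal B_\rho$ is produced by $u=g_2^{-1}(w-f)\in\mathcal U$.

If $\|\dot a_i\|\le L\|v\|$, one may take $\ell_i=3L/4$. Thus, when the safe positions form a compact set, item 2 can always be arranged by scaling the $\kappa_i$. If $\dot q=v$, then walls and spherical obstacles allow $\ell_i=0$, since their affine or quadratic constraint functions give $\dot a_i=-kv$ with $k\ge0$.

Item 3 holds with $b=0$ for a speed limit, or when there are no velocity constraints.

**Lemma 1.** *Let Assumption 1 hold. Let $H\ge0$ be locally Lipschitz and directionally differentiable, with $\mathcal A=\{H=0\}\subseteq\mathcal S$. If every $x\in\mathcal D$ admits $w\in\mathcal B_\rho$ with $\dot H(x,w)\le0$, then $\mathcal A$ is a viability domain.*

*Proof.* We use the local viability theorem [15, Thm. 3.3.2]. It concerns an upper semicontinuous map $G$ with nonempty compact convex values on a locally compact set $\mathcal K$. If $G$ meets the contingent cone of $\mathcal K$ at every point, then from each point of $\mathcal K$, some solution of $\dot z\in G(z)$ stays in $\mathcal K$ for a positive time.

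The hypotheses hold for $\mathcal K=\{(x,y)\in\mathcal D\times\mathbb R\mid H(x)\le y\}$ and $G=\{g_1(q)v\}\times\mathcal B_\rho\times\{0\}$. Starting from $y=0$ gives a local trajectory in $\mathcal A$. Both $\dot v$ and $g_1$ are bounded, so a trajectory on a bounded interval has a limit in the closed set $\mathcal A$ and can be continued. A maximal trajectory is therefore global. ∎

**Example 1** (cf. [2, Examples 4 and 5]). Consider a planar double integrator in the wedge $\kappa_\pm=q_1\sin\alpha\pm q_2\cos\alpha\le0$. Use the CBFs $\kappa_\pm+(\dot\kappa_\pm)_+^2/(2c)$. When the agent moves along the axis toward the tip and both CBFs vanish, they require $\|u\|\ge c/\sin\alpha$. Hence no $c>0$ works for all wedges. The constraint added by hand in [2] is $q_1\le0$, which is a multiple of the average of $\kappa_+$ and $\kappa_-$.

## III. Methodology

We first define a CBF for each average of the constraints. We then show that finitely many averages remove the interference, and derive the consequences for control. Assumption 1 is in force in Sections III-A to III-D.

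### A. One CBF for Each Averaged Constraint

Fix a design authority $c>0$, a dead zone $\gamma\in(0,1)$, and a reaction time $\tau\ge0$. For $\lambda\in\Delta$, let

$$\psi_\lambda(x,t)=\kappa_\lambda+t\,a_\lambda\cdot v+\ell_\lambda t^2\|v\|^2,\qquad\sigma_\lambda=(\|a_\lambda\|-\gamma)_+,$$

$$r(t)=\tfrac c2(t-\tau)_+^2,\qquad T=\tau+\|v\|/c,$$

and define

$$h_\lambda(x)=\max_{0\le t\le T}\big[\psi_\lambda(x,t)-\sigma_\lambda r(t)\big].\tag{2}$$

Here $\psi_\lambda$ predicts the constraint, and $\sigma_\lambda r$ is the credit taken for braking. The dead zone withholds this credit when the gradient is very small. Apart from the common parameters, (2) uses only the single constraint $\kappa_\lambda$ and its constant $\ell_\lambda$.

For example, suppose that $\tau=0$, $k=c\sigma_\lambda-2\ell_\lambda\|v\|^2>0$, and $\dot\kappa_\lambda\le kT$. Then (2) is the stopping-distance CBF $\kappa_\lambda+(\dot\kappa_\lambda)_+^2/(2k)$.

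For each pair $(\lambda,t)$, define

$$p=a_\lambda+2\ell_\lambda tv,\qquad s=p\cdot v-\sigma_\lambda r'(t),$$

so that $s$ is the $t$-derivative of the bracket in (2).

**Lemma 2.** *The derivative $\dot h_\lambda(x,w)$ exists and is convex in $w$. If $x\in\mathcal D$ and $v\ne0$, it is at most the largest value of*

$$E=\frac{st}{cT}\,\hat v\cdot w+p\cdot(v+tw)-t\xi_\lambda\tag{3}$$

*over the maximizers $t$ in (2). At a maximizer $t=0$, we have $E=a_\lambda\cdot v\le0$. At a maximizer $t>0$, we have $s\ge0$ and*

$$E=s\Big(1+\frac{\hat v\cdot w}{c}\Big)+\sigma_\lambda r'(t)+t\,p\cdot w-t\xi_\lambda.\tag{4}$$

*Proof.* If $v=0$, direct expansion gives $\dot h_\lambda=\tau(a_\lambda\cdot w)_+$.

Let $v\ne0$, and substitute $t=\theta T$ with $\theta\in[0,1]$. The bracket in (2) is then continuously differentiable in $(x,\sigma_\lambda)$. Also, $\dot\sigma_\lambda$ exists, is independent of $w$, and satisfies $|\dot\sigma_\lambda|\le\|\dot a_\lambda\|$. By Danskin's formula for the derivative of a maximum, $\dot h_\lambda$ is the largest value, over the maximizers, of

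$$\frac{st}{cT}\,\hat v\cdot w+p\cdot(v+tw)+\big[t\,\dot a_\lambda\cdot v-r(t)\dot\sigma_\lambda-2\ell_\lambda t\|v\|^2\big].$$

This is affine in $w$, which proves convexity. On $[0,T]$ we have $r(t)\le t\|v\|/2$. Together with $\|\dot a_\lambda\|\le\sum_i\lambda_i\|\dot a_i\|$, this bounds the last bracket by $-t\xi_\lambda$.

A maximizer satisfies $s\le0$ if $t=0$, $s=0$ if $0<t<T$, and $s\ge0$ if $t=T$. In the first case, $s=a_\lambda\cdot v=E$. In the other two cases, $st/T=s$, which gives (4). ∎

Next, we choose the averages.

**Definition 3.** Let $\zeta=\gamma^3/16$. A finite set $\Lambda\subset\Delta$ containing $e_1,\dots,e_N$ is *complete* if it has the following property. For all vectors $y_1,\dots,y_N\in\mathcal B_1$, all reals $\phi_1,\dots,\phi_N$, and all $\lambda\in\Delta$, some $\lambda'\in\Lambda$ satisfies

$$\phi_{\lambda'}\ge\phi_\lambda,\qquad\|y_{\lambda'}-y_\lambda\|\le\zeta.$$

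Completeness depends only on $N$, $m$, and $\gamma$. Let $\Delta_K$ consist of the points of $\Delta$ whose entries are multiples of $1/K$.

**Lemma 3.** *Each of the following sets is complete.*

1. *The points of $\Delta_K$ with at most $m+1$ nonzero entries, where $K=\lceil32m/\gamma^3\rceil$. There are at most $N^{m+1}(K+1)^m$ of them.*
2. *The set $\Delta_K$, where $K=\lceil1024/\gamma^6\rceil$. It has at most $N^K$ points, whatever the value of $m$.*

*Proof.* 1) Maximize $\phi_\mu$ over the polytope $\{\mu\in\Delta\mid y_\mu=y_\lambda\}$. An optimal vertex has at most $m+1$ nonzero entries. Among these, single out an index with the largest $\phi_i$. Round the other entries down to multiples of $1/K$, and move the removed mass to that index. This does not decrease $\phi_\mu$, and it moves $y_\mu$ by at most $2m/K\le\zeta$.

2) We use a stratified form of Maurey's sampling argument [16]. Order the indices so that $\phi_1\le\dots\le\phi_N$. Let $\iota$ be the nondecreasing step function on $[0,1)$ that equals $i$ on an interval of length $\lambda_i$. For $k=1,\dots,K$, let $i_k$ be the value of $\iota$ at an independent uniform point of $I_k=[(k-1)/K,k/K)$.

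The vector $\frac1K\sum_ky_{i_k}$ has mean $y_\lambda$ and mean squared error at most $1/K$. Fix an outcome with error at most $1/\sqrt K$. Replace $i_1$ by $N$, and set $\lambda'=\frac1K\sum_ke_{i_k}$. The error is now at most $1/\sqrt K+2/K\le2/\sqrt K\le\zeta$.

For $k<K$, the number $\phi_{i_{k+1}}$ is at least the mean of $\phi_\iota$ on $I_k$. The number $\phi_N$ is at least its mean on $I_K$. Averaging these inequalities gives $\phi_{\lambda'}\ge\phi_\lambda$. ∎

### B. Why the Active CBFs are Non-Interfering

For a finite set $\Lambda\subset\Delta$ containing $e_1,\dots,e_N$, define

$$\nu=\max_{\lambda\in\Lambda}h_\lambda,\qquad H_\Lambda=\max\{0,\nu,\max_j\eta_j\},\qquad\mathcal A_\Lambda=\{H_\Lambda=0\}.$$

Since $h_{e_i}\ge\kappa_i$, we have $\mathcal A_\Lambda\subseteq\mathcal S$. Since $h_\lambda(q,0)=\kappa_\lambda(q)$, every safe rest state belongs to $\mathcal A_\Lambda$.

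**Definition 4.** A pair $(\lambda,t)\in\Lambda\times(0,T]$ is *active at $x$* if $\psi_\lambda(x,t)-\sigma_\lambda r(t)=\nu(x)$. An active pair is *braking* if $\sigma_\lambda r(t)>0$, and *coasting* otherwise.

A coasting pair has $\sigma_\lambda r'(t)=0$.

**Theorem 1.** *Let Assumption 1 hold, let $\Lambda$ be complete, and let $x\in\mathcal D$. Every active pair $(\lambda,t)$ satisfies $p\cdot v\ge0$ and $\|p\|\ge\|a_\lambda\|$. If $(\lambda,t)$ and $(\mu,t')$ are active, with vectors $p$ and $p'$, and at least one of them is braking, then*

$$p\cdot p'\ \ge\ a_\lambda\cdot a_\mu\ \ge\ \tfrac\gamma2\|a_\lambda\|\|a_\mu\|.\tag{5}$$

*Proof.* Fix $x$, and write $F_\lambda(t)=\psi_\lambda(x,t)-\nu(x)$. This is convex in $t$ and affine in $\lambda$. For an active pair,

$$F_\lambda(0)\le0\le\sigma_\lambda r(t)=F_\lambda(t).\tag{6}$$

Hence $(a_\lambda+\ell_\lambda tv)\cdot v=(F_\lambda(t)-F_\lambda(0))/t\ge0$, and so $p\cdot v\ge0$. For any two active pairs,

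$$p\cdot p'=a_\lambda\cdot a_\mu+2\ell_\mu t'(a_\lambda+\ell_\lambda tv)\cdot v+2\ell_\lambda t(a_\mu+\ell_\mu t'v)\cdot v\ge a_\lambda\cdot a_\mu.$$

Taking the two pairs equal gives $\|p\|\ge\|a_\lambda\|$.

For the last inequality in (5), assume by symmetry that $t\ge t'$. One pair is braking, so $r(t)>0$. By convexity and (6),

$$F_\mu(t)\ge(t/t')F_\mu(t')\ge0,$$

with strict positivity if $(\mu,t')$ is braking. In other words, the predicted violation of the more urgent constraint persists until the later time.

Let $\epsilon=\gamma^2/4$ and $\pi=(\lambda+\epsilon\mu)/(1+\epsilon)$. The preceding inequalities give

$$(1+\epsilon)F_\pi(t)\ge\sigma_\lambda r(t)\qquad\text{and}\qquad F_\pi(t)>0.\tag{7}$$

Apply completeness to $\pi$, with $y_i=a_i$ and $\phi_i=F_{e_i}(t)$. The resulting $\pi'\in\Lambda$ has $h_{\pi'}\le\nu$, so

$$F_\pi(t)\le F_{\pi'}(t)\le\sigma_{\pi'}r(t)\le(\|a_\pi\|+\zeta-\gamma)_+\,r(t).$$

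By (7), the quantity in parentheses is positive, and

$$\sigma_\lambda\le\|a_\lambda+\epsilon a_\mu\|-(1+\epsilon)(\gamma-\zeta).\tag{8}$$

Put $R=\max\{\|a_\lambda\|,\gamma\}=\sigma_\lambda+\gamma$. Since $\|a_\mu\|\le1$,

$$\|a_\lambda+\epsilon a_\mu\|\le\frac{R^2+\|a_\lambda+\epsilon a_\mu\|^2}{2R}\le R+\epsilon\,\frac{a_\lambda\cdot a_\mu}R+\frac{\epsilon^2}{2\gamma}.$$

Substituting this into (8) and dividing by $\epsilon$ gives

$$\frac{a_\lambda\cdot a_\mu}R\ge\gamma-\frac\epsilon{2\gamma}-\frac\zeta\epsilon-\zeta\ge\gamma\Big(1-\frac18-\frac14-\frac1{16}\Big)>\frac\gamma2.$$

Finally, $R\ge\|a_\lambda\|\|a_\mu\|$. ∎

When $v\neq 0$ and the maximizer $t>0$ is unique, $\nabla_vh_\lambda=tp+s\hat v/c$ with $s\ge0$. Theorem 1 therefore gives non-interference as in Definition 2. The only exception is that of two coasting pairs, and by (4), the deceleration $w=-c\hat v$ satisfies both.

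To turn non-interference into an input bound, we need a Jung-type inequality. The corresponding statement in [2] is derived from the claim that all but $m$ of the inequalities are redundant. That claim can fail, for instance when the normals lie around a narrow circular cone in $\mathbb R^3$, so we argue directly.

**Lemma 4.** *Suppose that the vectors in $\mathcal P\subset\mathbb R^m$ have norm at least $1$ and pairwise nonnegative inner products. Then $\|z\|^2\ge1/m$ for every $z\in\operatorname{conv}\mathcal P$.*

*Proof.* Write $z$ as a convex combination of finitely many $y_k\in\mathcal P$. On the polyhedron $\{\theta\ge0\mid\sum_k\theta_ky_k=z\}$ we have $\sum_k\theta_k^2\le\|z\|^2$, so this polyhedron is bounded. A vertex maximizing $\sum_k\theta_k$ has at most $m$ nonzero entries, whose sum is at least $1$. Hence $\|z\|^2\ge1/m$. ∎

**Theorem 2.** *Let Assumption 1 hold, let $\Lambda$ be complete, and suppose that*

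$$c\le\frac{\rho}{(1+b)\sqrt M},\qquad M=\min\Big\{m,\ 1+\frac2\gamma\Big\}.\tag{9}$$

*Then every $x\in\mathcal D$ admits $w\in\mathcal B_\rho$ such that $\dot h_\lambda\le0$ for all $\lambda\in\Lambda$ with $h_\lambda=\nu$, and $\dot\eta_j\le0$ for all $j$ with $\eta_j\ge0$. Consequently, $\mathcal A_\Lambda$ is a viability domain.*

*Proof.* If $v=0$, take $w=0$. Otherwise, let $\mathcal P$ consist of $\hat v$ and the vectors $p/\|a_\lambda\|$ of all braking pairs. Let $z$ be the point of least norm in the closed convex hull of $\mathcal P$.

Theorem 1 and Lemma 4 give $\|z\|^2\ge1/m$. Moreover, by (5), a convex combination that puts weight $\theta$ on $\hat v$ has squared norm at least

$$\theta^2+\tfrac\gamma2(1-\theta)^2\ge(1+2/\gamma)^{-1}.$$

Thus $\|z\|^2\ge1/M$. Define

$$w_0=-\frac{cz}{\|z\|^2},\qquad w=w_0-b\|w_0\|\hat v.$$

Then $\|w\|\le(1+b)c\sqrt M\le\rho$.

Each $y\in\mathcal P$ satisfies $y\cdot z\ge\|z\|^2$ and $y\cdot\hat v\ge0$, and hence $y\cdot w\le-c$. In particular, $\hat v\cdot w\le-c$, so the first term of (4) is nonpositive. The next two terms are handled as follows.

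- For a braking pair, $t\,p\cdot w\le-ct\|a_\lambda\|\le-\sigma_\lambda r'(t)$.
- For a coasting pair, Theorem 1 gives $p\cdot y\ge0$ for all $y\in\mathcal P$. Hence $p\cdot w\le0$, while $\sigma_\lambda r'(t)=0$.

Every active pair therefore satisfies

$$E\le-t\xi_\lambda\le0.\tag{10}$$

Lemma 2, which also covers the maximizers $t=0$, gives the claim for $h_\lambda$.

If $\eta_j\ge0$, write $\nabla\eta_j=\alpha\hat v+y^\perp$, where $\alpha>0$, $y^\perp\perp v$, and $\|y^\perp\|\le b\alpha$. Then

$$\dot\eta_j=\alpha\,\hat v\cdot w_0+y^\perp\cdot w_0-\alpha b\|w_0\|\le-c\alpha<0.\tag{11}$$

Thus $\dot H_\Lambda\le0$, and Lemma 1 applies. ∎

Condition (9) involves neither the number of position constraints nor their angles or curvatures. For fixed $\gamma$ and $b$, it can also be met by a value of $c/\rho$ that is independent of $m$.

### C. The Controller and the Iterative Algorithm

Let $h_k$ range over the functions $h_\lambda$, $\lambda\in\Lambda$, and $\eta_j$. Given a nominal input $u_{\rm nom}$ and weights $J_k>0$, consider

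$$\begin{aligned}&\min_{u\in\mathcal U,\ \delta_k\ge1}\ \|u-u_{\rm nom}(x)\|^2+\sum_kJ_k\delta_k\\&\ \text{ s.t. }\ \dot h_k(x,f+g_2u)\le\delta_k\big(H_\Lambda(x)-h_k(x)\big)\ \text{ for all }k.\end{aligned}\tag{12}$$

On $\mathcal A_\Lambda$, this is the program of [2, Sec. III-B] with linear class-$\mathcal K$ functions. It is convex by Lemma 2. Its solution need not be continuous in $x$, so we also provide a smooth safe control law.

**Proposition 1.** *Under the hypotheses of Theorem 2, the following hold.*

1. *Program (12) is feasible throughout $\mathcal D$. Every absolutely continuous closed-loop solution that starts in $\mathcal A_\Lambda$ remains there.*
2. *Suppose that $\tau>0$, and that each $\ell_i$ used in (2) strictly exceeds a value allowed by Assumption 1. Then some $\mathcal C^2$ control law $u:\mathcal D\to\mathcal U$ renders $\mathcal A_\Lambda$ forward invariant.*

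*Proof.* 1) Theorem 2 handles the constraints with $h_k=H_\Lambda$, and large values of $\delta_k$ handle the others. Along a solution, $H_\Lambda$ is absolutely continuous, with nonpositive derivative almost everywhere.

2) Now $\ell_\lambda>0$, and $\xi_\lambda>0$ whenever $v\ne0$. Fix a state with $v\ne0$, and take $w$ from Theorem 2. By (10), $E<0$ for every active pair. At a maximizer $t=0$, comparison with $t=\tau$ gives

$$E=a_\lambda\cdot v\le-\ell_\lambda\tau\|v\|^2<0.$$

Inequality (11) is also strict. The expression (3) is continuous, and the set of pairs attaining $\nu$ is upper semicontinuous in $x$. The same $w$ therefore gives $\dot H_\Lambda\le0$ on a neighborhood of this state.

Where $\|v\|<\rho\tau$, we can use $w=-v/\tau$. This works at $v=0$, at maximizers $t=0$, and for the velocity constraints. For an active pair, (3) gives $E\le(1-t/\tau)\,p\cdot v$. This is nonpositive if $t\ge\tau$. If $t<\tau$, it vanishes, because then $p\cdot v=s=0$.

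Combine these local choices with a smooth partition of unity. Both $\mathcal B_\rho$ and $w\mapsto\dot H_\Lambda$ are convex, so the resulting $w(x)$ lies in $\mathcal B_\rho$ and satisfies $\dot H_\Lambda\le0$ on $\mathcal D$. Set $u=g_2^{-1}(w-f)$. ∎

Using all of $\Lambda$ requires no verification step, but $\Lambda$ is large. The following version of [2, Algorithm 1] adds an average only when a conflict calls for one. Unlike the original, it also tests the states of $\mathcal D$ outside the working domain.

> **Algorithm 1.** *Input:* a complete set $\Lambda$.
>
> 1. Set $\Gamma\leftarrow\{e_1,\dots,e_N\}$.
> 2. While some $x\in\mathcal D$ has $\dot H_\Gamma(x,w)>0$ for all $w\in\mathcal B_\rho$, choose such an $x$, and add to $\Gamma$ any $\lambda\in\Lambda$ with $h_\lambda(x)>H_\Gamma(x)$.
> 3. Return $\mathcal A_\Gamma$.

**Theorem 3.** *Under the hypotheses of Theorem 2, the weight $\lambda$ required in step 2 always exists. Whatever choices are made, Algorithm 1 stops after at most $|\Lambda|-N$ additions. It returns a viability domain containing $\mathcal A_\Lambda$.*

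*Proof.* We have $H_\Gamma\le H_\Lambda$ everywhere. If no suitable $\lambda$ existed, equality would hold at $x$. The acceleration from Theorem 2 would then give $\dot H_\Gamma\le\dot H_\Lambda\le0$, contrary to the choice of $x$. Each added weight is new, so the algorithm stops within the stated bound. At that point, Lemma 1 applies to $H_\Gamma$. ∎

### D. Comparison with the Viability Kernel

Let $\mathcal V(c')$ be the set of states from which some trajectory with $\|\dot v\|\le c'$ stays in $\mathcal S$ forever. For a double integrator with $\mathcal U=\mathcal B_{c'}$, this is the viability kernel.

**Theorem 4.** *Let Assumption 1 hold, and let $\tau=0$. Suppose that $\|\dot a_i\|\le L\|v\|$ on $\mathcal S$ and $\ell_i\le3L/4$ for all $i$. A state $x=(q,v)$ belongs to $\mathcal A_\Lambda$, for every $\Lambda$, in each of the following cases.*

1. *Some trajectory from $x$ in $\mathcal S$, with $\|\dot v\|\le c$, satisfies $\kappa_i(q(t))\le-(c\gamma/2+2L\|v\|^2)t^2$ for all $i$ and all $0\le t\le\|v\|/c$.*
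2. *For some $\chi\in(0,1]$ and some unit vector $z$, every $i$ with $\kappa_i(q)\ge-3\|v\|^2/c$ satisfies $a_i(q)\cdot z\le-\chi$. Moreover, $x\in\mathcal V(c')$, where*
$$c'=c-(c\gamma+4L\|v\|^2)/\chi\ge0.$$
3. *We have $\dot q=v$ and $L=0$, and the $\kappa_i$ are affine with unit gradients. They define a polytope of diameter $d$ that contains a ball of radius $r_0$. Moreover, $x\in\mathcal V(c')$, where $c'=c(1-\gamma d/r_0)>0$.*

*Proof.* In each case $x\in\mathcal S$. It suffices to find, for each $t\in[0,T]$, a vector $y$ with

$$\|y\|\le\tfrac12ct^2,\qquad\psi_{e_i}(x,t)+a_i\cdot y+\tfrac12c\gamma t^2\le0\quad\text{for all }i.\tag{13}$$

Indeed, averaging (13) gives $\psi_\lambda\le(\|a_\lambda\|-\gamma)r(t)\le\sigma_\lambda r(t)$ for every $\lambda\in\Delta$.

Take the trajectory supplied by the hypothesis, and let $y_0=\int_0^t(t-t')\dot v(t')\,dt'$. Along this trajectory, $\ddot\kappa_i=a_i\cdot\dot v+\dot a_i\cdot v$, and the speed at time $t'$ is at most $\|v\|+ct'$. Thus $\ddot\kappa_i(t')$ differs from $a_i(q)\cdot\dot v(t')$ by at most

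$$Lc\big(\|v\|t'+\tfrac12ct'^2\big)+L\big(\|v\|+ct'\big)^2.$$

Since $ct\le\|v\|$, integrating twice gives an error of at most $\frac98L\|v\|^2t^2$. Therefore

$$\psi_{e_i}(x,t)+a_i\cdot y_0\le\kappa_i(q(t))+2L\|v\|^2t^2.\tag{14}$$

1) Take $y=y_0$.

2) Take $y=y_0+\frac12(c-c')t^2z$, so that $\|y\|\le\frac12ct^2$. For the indices covered by the hypothesis, (13) follows from (14). For any other index, the left side of the second inequality in (13) is at most

$$\kappa_i+\big(2+\ell_i\|v\|^2/c\big)\|v\|^2/c.$$

This is negative, because $c'\ge0$ implies $\ell_i\|v\|^2\le c$.

3) Let $q_0$ be the center of the ball, and put $\beta=c\gamma t^2/(2r_0)$. The trajectory travels at least $\|v\|^2/(2c')$ in its initial direction, so $\|v\|^2\le2cd$. Hence $\beta\le\gamma d/r_0<1$.

Take $y=y_0+\beta(q_0-q(t))$. Then $\|y\|\le\frac12c't^2+\beta d=\frac12ct^2$, and

$$\psi_{e_i}+a_i\cdot y=\kappa_i\big((1-\beta)q(t)+\beta q_0\big)\le-\beta r_0=-\tfrac12c\gamma t^2.\qquad∎$$

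In particular, consider a double integrator in such a polytope, with $\mathcal U=\mathcal B_\rho$ and $b=0$. Given $\varepsilon\in(0,1)$, choose $c=\rho/\sqrt m$, $\gamma=\varepsilon r_0/d$, and a complete $\Lambda$. Then

$$\mathcal V\big((1-\varepsilon)\rho/\sqrt m\big)\subseteq\mathcal A_\Lambda\subseteq\mathcal V(\rho).$$

**Remark 1.** Let $m\ge2$. Consider a state at distance $\delta$ from a single wall, with normal speed $\sqrt{2c'\delta}$ and a fixed positive tangential speed. This state lies in $\mathcal V(c')$. A linear-gain CBF and straight-line braking both require $\delta$ to be at least a constant times the normal speed. Both therefore exclude this state for small $\delta$, however small $c'$ is.

### E. Limits of One-at-a-Time Design

We first show that the factor $\sqrt m$ cannot be lowered uniformly in $\gamma$.

**Proposition 2.** *Consider a double integrator with $m\ge2$, $\mathcal U=\mathcal B_\rho$, and no velocity constraints. Let $\tau=\ell_i=0$ and $c>\rho/\sqrt m$. There are $m$ linear constraints with unit gradients such that, for all sufficiently small $\gamma$, no choice of $\Lambda$ makes $\mathcal A_\Lambda$ a viability domain.*

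*Proof.* Choose $\beta\in(0,1)$ so small that

$$mc(1-\beta/2)>\rho\sqrt{m+m(m-1)\beta}.\tag{15}$$

Let $\kappa_i=a_i\cdot q$, where the $a_i$ are unit vectors with $a_i\cdot a_j=\beta$ for $i\ne j$. These vectors form a basis.

Define $v$ by $a_i\cdot v=s_i:=(\beta/4)^i$. Since $s_2\ne\beta s_1$, the vector $v$ is not parallel to $a_1$, and so $\|v\|>s_1$. Let $\gamma<\min\{\beta/2,\,1-s_1/\|v\|\}$, and define $q$ by $\kappa_i(q)=-s_i^2/(2c(1-\gamma))$.

For every $\lambda\in\Delta$ and every $i$,

$$\sigma_\lambda\ge a_i\cdot a_\lambda-\gamma\ge(1-\gamma)\big(\lambda_i+\tfrac\beta2(1-\lambda_i)\big)>0.$$

Since $2s_j\le\beta s_i/2$ for $j>i$, it follows that

$$(a_\lambda\cdot v)^2\le\sum_i\lambda_is_i^2\big(\lambda_i+\tfrac\beta2(1-\lambda_i)\big)\le-2c\sigma_\lambda\kappa_\lambda.$$

Thus $h_\lambda(x)\le0$ for all $\lambda\in\Delta$, so $x$ lies in every $\mathcal A_\Lambda$.

Near $x$, we have $h_{e_i}=\kappa_i+(a_i\cdot v)^2/(2c(1-\gamma))$, and this vanishes at $x$. Suppose that a trajectory from $x$ stays in $\mathcal A_\Lambda$. Any limit point $\bar u\in\mathcal B_\rho$ of $(v(t)-v)/t$ as $t\downarrow0$ then satisfies $a_i\cdot\bar u\le-c(1-\gamma)$ for all $i$. Summing over $i$ contradicts (15). ∎

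The restriction to second order also matters. At third order, individually enforceable half-planes can conflict however much the authority is reduced.

**Proposition 3.** *Consider $\dddot q=u$ in $\mathbb R^2$, and let $c,\rho>0$. There are a wedge $\mathcal Q$ and an initial state with the following properties. For each half-plane containing $\mathcal Q$, some input with $\|u\|\le c$ keeps $q$ in that half-plane. No input with $\|u\|\le\rho$ keeps $q$ in $\mathcal Q$.*

*Proof.* Let $\varepsilon=c/48$ and $0<\delta<\min\{1,\varepsilon/(2\rho)\}$. Define $\mathcal Q$ by $\kappa_\pm=\pm q_2-\delta q_1\le0$. Choose the initial state whose unforced trajectory satisfies

$$\kappa_+=\varepsilon-\frac{4\varepsilon}{\delta^2}(t-1)^2,\qquad\kappa_-=\varepsilon-\frac{4\varepsilon}{\delta^2}(t-1-\delta)^2.$$

Along this trajectory $\kappa_++\kappa_-\le0$, so $q_1\ge0$. Its distance to $\mathcal Q$ is therefore at most $\varepsilon$, and is zero for $t\le1/2$. Hence the distance never exceeds $ct^3/6$. A constant inward input of norm $c$ thus enforces any given half-plane containing $\mathcal Q$.

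Now suppose that an input with $\|u\|\le\rho$ keeps $q$ in $\mathcal Q$. Let $(Y_1,Y_2)$ be the deviation from the unforced trajectory. Adding $\kappa_+\le0$ at time $1$ to $\kappa_-\le0$ at time $1+\delta$ gives

$$2\varepsilon\le Y_2(1+\delta)-Y_2(1)+\delta\big(Y_1(1)+Y_1(1+\delta)\big)\le2\rho\delta+\tfrac32\rho\delta,$$

which contradicts the choice of $\delta$. ∎

## IV. Application to Orientation Control

Consider the spherically symmetric body of [2, Sec. IV], with orientation $Q\in SO(3)$ and dynamics

$$\dot Q=Q[\omega]_\times,\qquad\dot\omega=u,\qquad\|u\|_\infty\le u_{\max}.$$

Each body-fixed unit axis $n_i$ must stay at an angle of at least $\theta_i$ from a fixed unit direction $d_i$. The constraints are $\kappa_i=d_i\cdot Qn_i-\cos\theta_i$, for which

$$a_i=n_i\times Q^{\mathrm T}d_i,\qquad\dot a_i=-n_i\times(\omega\times Q^{\mathrm T}d_i).$$

Thus $\|a_i\|\le1$ and $\|\dot a_i\|\le\|\omega\|$. The first two items of Assumption 1 hold with $\rho=u_{\max}$ and $\ell_i=3/4$.

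With a bound on $\|\omega\|$, or with no velocity bound, Theorems 2 and 3 apply with $c=u_{\max}/\sqrt3$. This is the radius of the design set used in [2].

With the bound $\|\omega\|_\infty\le\omega_{\max}$, take $\mathcal D=\{\|\omega\|_\infty<1.05\,\omega_{\max}\}$. Then $b=3/2$ is admissible, and $c=2u_{\max}/(5\sqrt3)$ makes the six velocity constraints jointly feasible with the others.

In [2], convergence was observed numerically for one arrangement of two cones. Here it holds for any number of instruments and cones, including cones that overlap or touch.

## V. Conclusion

For second-order systems with fully actuated velocities, we have shown that finitely many averaged constraints remove the interference between stopping-distance CBFs. This yields a viability domain, an always-feasible safety program, a terminating algorithm for adding CBFs, and explicit comparisons with the viability kernel.

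Several limitations remain. The bounds in Lemma 3 are very large for small $\gamma$, and Theorem 3 bounds the number of additions rather than the cost of finding a conflict. For curved constraints, the guarantee of Theorem 4 weakens as the speed grows. Smaller complete sets and systems with underactuated velocities are natural subjects for further work.

## References

[1] A. D. Ames, S. Coogan, M. Egerstedt, G. Notomista, K. Sreenath, and P. Tabuada, "Control barrier functions: Theory and applications," *European Control Conference*, 2019.

[2] J. Breeden and D. Panagou, "Compositions of multiple control barrier functions under input constraints," *American Control Conference*, 2023; arXiv:2210.01354.

[3] J. Breeden and D. Panagou, "Robust control barrier functions under high relative degree and input constraints for satellite trajectories," *Automatica*, vol. 155, 111109, 2023.

[4] L. Wang, A. D. Ames, and M. Egerstedt, "Safety barrier certificates for collisions-free multirobot systems," *IEEE Transactions on Robotics*, vol. 33, no. 3, 2017.

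[5] X. Tan and D. V. Dimarogonas, "Compatibility checking of multiple control barrier functions for input constrained systems," *IEEE Conference on Decision and Control*, 2022.

[6] S. S. Mousavi, M. H. Cohen, P. Mestres, and A. D. Ames, "Feasibility and explicit safety filters for control barrier functions in linear systems," arXiv:2604.04235, 2026.

[7] S. Yang and S. He, "Joint-feasibility margin feedback for bounded-input second-order control barrier functions," arXiv:2610.16978, 2026.

[8] W. S. Cortez and D. V. Dimarogonas, "Safe-by-design control for Euler–Lagrange systems," *Automatica*, vol. 146, 110620, 2022.

[9] M. H. Cohen, E. Lavretsky, and A. D. Ames, "Compatibility of multiple control barrier functions for constrained nonlinear systems," arXiv:2509.04220, 2025.

[10] M. Alyaseen, N. Atanasov, and J. Cortés, "Safe control of second-order systems with linear constraints," arXiv:2503.10953, 2025.

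[11] M. Amani, M. Alyaseen, Z. Dai, K. M. B. Lee, N. Atanasov, and J. Cortés, "BubbleCBF: Constructive safety for second-order systems and application to autonomous robot navigation in unknown environments," arXiv:2610.20895, 2026.

[12] "Least restrictive hyperplane control barrier functions," arXiv:2510.18643, 2025.

[13] F. Glover, "Surrogate constraints," *Operations Research*, vol. 16, no. 4, 1968.

[14] P. Glotfelter, J. Cortés, and M. Egerstedt, "Nonsmooth barrier functions with applications to multi-robot systems," *IEEE Control Systems Letters*, vol. 1, no. 2, 2017.

[15] J.-P. Aubin, *Viability Theory*. Birkhäuser, 1991.

[16] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.
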